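# Learning Sparse Doubly-Selective Channels Without Restricted Isometry

Claude

*Autonomous unpublished manuscript*

***Abstract*—A doubly-selective channel with $N$ delay-Doppler coefficients, at most $D$ of them nonzero, can be learned by probing it with a random binary code of length $N_o$ and energy $\mathcal E$. Bajwa, Sayeed and Nowak obtained a squared error of order $D\log N/\mathcal E$ for $N_o\gtrsim D^2\log N$, and later restricted isometry estimates lowered this length to $D\log^2D\log^2N_o$. This paper shows that, in Gaussian noise and with $D$ known, $N_o\gtrsim\min\{N,D\log N\}$ suffices for a mean squared error of order $D\log(eN/D)/\mathcal E$, in the following sense. If $N_o\ge CN$ and $N$ is large, then one random code works, with high probability, for all channels and all $D$. This includes cases in which the restricted isometry constants diverge. If $N_o\ge CD\log N$, the bound holds for each fixed channel outside an event of polynomially small probability. The leading constant is minimax optimal when $D/N\to0$, the code length exceeds the stated requirement by a diverging factor, and the delay spread is a vanishing fraction of the code length. An overspread example shows that the length requirement cannot be lowered by more than a constant factor in general.**

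## I. Introduction

A coherent receiver needs an estimate of the channel, and it usually obtains one from a known training waveform. For channels that spread signals in both time and frequency, the number $N$ of unknown coefficients can be large even though only a few are active. A training scheme is then judged by two quantities: the number of signal dimensions it occupies and the mean squared error (MSE) it achieves with a given energy.

Bajwa, Sayeed and Nowak [1] analyzed single-carrier training with an independent Rademacher spreading code. Their key result [1, Th. 2] is that the sensing matrix has the restricted isometry property (RIP) of order $2D$ when $N_o\gtrsim D^2\log N$. The Dantzig selector [2] then has squared error $O(D\log N/\mathcal E)$. The channels in [1] are underspread, meaning $N\ll N_o$, but the theorem covers only those with $D\lesssim\sqrt{N_o/\log N}$.

We keep the waveform and the noise model of [1], and change the estimator and the analysis. There are two main results.

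1. For sufficiently underspread channels, $N_o\ge CN$, the sparsity condition can be deleted. With probability tending to one as $N\to\infty$, the code gives MSE at most $(1+CN/N_o)(\log(N/D)+2)D/\mathcal E$ for every $D$ and every $D$-sparse channel.
2. Without the underspread assumption, $N_o\ge CD\log N$ gives MSE of the same order for each fixed $D$-sparse channel, outside an event of probability at most $6N^{-a}$. Here $a\ge1$ is arbitrary and $C$ depends on $a$.

Both estimators use $D$. The two results strengthen the estimation guarantee for which RIP was introduced in [1]. They do not assert RIP, which can fail in the first regime.

### A. Relationship to Previous Work

For circular time-frequency shifts, Pfander, Rauhut and Tropp [3] proved RIP for $N_o\gtrsim D^{3/2}\log^3N_o$. Krahmer, Mendelson and Rauhut [4] improved this to $N_o\gtrsim D\log^2D\log^2N_o$, the best published bound known to us.

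Pfander and Rauhut [5] studied codes with independent uniform phases. They showed that $s$ prescribed columns are well conditioned when $N_o\gtrsim s\log s$, which justifies least squares (LS) when $N_o\gtrsim N\log N$. They also proved noiseless recovery of a fixed channel when $N_o\gtrsim D\log N_o$. Our first result removes the logarithm from the LS requirement, for binary codes, although good conditioning is lost. Our second result reaches the noiseless length in the presence of noise, with the optimal order of error.

Candès and Plan [6] proved stable recovery of a fixed vector from $O(D\log N)$ measurements. Their theory requires independent rows, which are not available here, and its error bound carries extra logarithmic factors. It is also classical that specially designed pulse trains identify underspread channels [7]. Our question concerns the random code of [1].

Several ideas below come from earlier work. Soft thresholding and its risk bounds are due to Donoho and Johnstone [8]. Debiasing followed by thresholding was used for Gaussian designs in [9], and debiasing for Fourier designs was studied in [10]. The minimax lower bound uses a standard block prior; cf. [11]. Our first proof adapts the good-region arguments of Logvinenko–Sereda theory [12], local growth estimates in the spirit of [13], and Peetre's maximal function [14]. Our second proof uses the weak RIP and inexact dual certificates of [6], and extends the path counting of [5], [15] to trees.

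*Notation:* We write $\mathrm e(t)=\exp(2\pi it)$ and use natural logarithms. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\dagger$ denotes conjugate transposition. Subscripted sets select entries of a vector or columns of a sensing matrix. For square Gram-type matrices they select principal submatrices. Positive constants $c,C$ may change from line to line and are absolute unless stated otherwise.

*Organization:* Section II gives the model and the error benchmark. Section III treats underspread channels, and Section IV removes the underspread assumption. Section V discusses the scope of the results. The longer proofs are in the Appendix.

## II. Doubly-Selective Channel Modeling

### A. Discrete Delay-Doppler Representation

The channel has $L$ delays and $M=2K+1$ Doppler shifts, so $N=LM$. We assume throughout that $L,M\le N_o$. The code is $x_t=\sqrt{\mathcal E/N_o}\,\epsilon_t$, where $\epsilon_0,\dots,\epsilon_{N_o-1}$ are independent uniform signs and $\epsilon_t=0$ for other $t$. As in [1], the receiver observes

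$$y_t=\sum_{\ell=0}^{L-1}\sum_{k=-K}^{K}h_{\ell,k}\,\mathrm e(kt/N_o)\,x_{t-\ell}+z_t,\qquad 0\le t\le N_o+L-2. \tag{1}$$

Equivalently, $y=Xh+z$, where $z\sim\mathcal{CN}(0,I)$ is independent of the code. The matrix $A=X/\sqrt{\mathcal E}$ has unit columns. The vector $h\in\mathbb C^N$ is deterministic, and it is called $D$-sparse if it has at most $D$ nonzero entries.

### B. Sparse Channels: An Error Benchmark

Let $\operatorname{soft}_\tau(w)=(1-\tau/|w|)_+\,w$. We first record the complex form of the usual risk bounds.

*Lemma 1:* If $\zeta\sim\mathcal{CN}(0,\sigma^2)$ and $\mu\in\mathbb C$, then

$$\mathbb E|\operatorname{soft}_\tau(\mu+\zeta)-\mu|^2\le\sigma^2+\tau^2,\qquad \mathbb E|\operatorname{soft}_\tau(\zeta)|^2\le\sigma^2e^{-\tau^2/\sigma^2}.$$

*Proof:* The first error equals $\zeta-\Pi(\mu+\zeta)$, where $\Pi$ projects onto the disc of radius $\tau$. Monotonicity of $\Pi$ gives $\mathbb E\operatorname{Re}[\bar\zeta\,\Pi(\mu+\zeta)]\ge0$, and expanding the square proves the first bound. The second expectation equals $\int_\tau^\infty2(t-\tau)e^{-t^2/\sigma^2}dt$, which is at most $\sigma^2e^{-\tau^2/\sigma^2}$. ∎

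With orthogonal columns, thresholding would therefore give MSE at most $(\log(N/D)+2)D/\mathcal E$. The next statement, proved in Appendix C, shows that no waveform improves the leading term.

*Proposition 1:* Let $0<\delta<1$, and let $N/D$ be sufficiently large in terms of $\delta$. Let $X$ be any matrix, possibly random but independent of the noise, whose columns have squared norm $\mathcal E$. For every estimator based on $(X,y)$, there is a $D$-sparse $h$ with

$$\Pr\Big(\|\hat h-h\|^2\ge(1-\delta)\frac{D\log(N/D)}{\mathcal E}\Big)\ge1-\delta.$$

## III. Learning Sparse Doubly-Selective Channels: The Underspread Case

### A. Sensing Phase

The underspread assumption alone does not imply RIP. By the Salem–Zygmund theorem [16], with probability tending to one as $N_o\to\infty$ there is a frequency $f$ such that

$$\Big|\sum_t\epsilon_t\,\mathrm e(-ft)\Big|^2\ge cN_o\log N_o.$$

Suppose $D\le L$. Take $h_{\ell,0}=D^{-1/2}\mathrm e(f\ell)$ for $\ell<D$, with all other entries zero. The Fourier transform of $Ah$ at $f$ has squared modulus at least $cD\log N_o$. By Cauchy–Schwarz,

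$$\|Ah\|^2\ge cD\log N_o/N_o. \tag{2}$$

Thus the restricted isometry constants diverge when, for example, $K=0$ and $D$, $N$, $N_o$ grow in fixed proportions.

We use a different norm on the channel. Define its transfer function by

$$H(\omega)=\sum_{\ell,k}h_{\ell,k}\,\mathrm e(k\omega_1/M-\ell\omega_2/L),\qquad\omega\in\mathbb R^2.$$

Let $\|H\|_p$ be its $L^p$ norm for the uniform probability measure on the period $\Omega=[0,M)\times[0,L)$. Parseval's identity gives $\|H\|_2=\|h\|$. Replacing the exponent $2$ by $3/2$ leads to the key result of this section.

**Theorem 1:** There are absolute constants $c,C>0$ with the following property. If $N_o\ge CN$, then with probability at least

$$1-N^{-cN_o/N}-C\exp(-cN^{1/6})$$

over the code,

$$\|H\|_{3/2}\le C\|Ah\|\qquad\text{for all }h\in\mathbb C^N, \tag{3}$$

the matrix $X$ has full column rank, and

$$\max_j\,[(X^\dagger X)^{-1}]_{jj}\le\frac1{\mathcal E}\Big(1+C\frac N{N_o}\Big). \tag{4}$$

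The proof is in Appendix A.

### B. Estimation Phase

Put $\sigma_j^2=[(X^\dagger X)^{-1}]_{jj}$ and threshold the LS estimate:

$$\hat h_j=\operatorname{soft}_{\tau_j}\big([(X^\dagger X)^{-1}X^\dagger y]_j\big),\qquad\tau_j=\sigma_j\sqrt{\log(N/D)}. \tag{5}$$

**Corollary 1:** Fix a code satisfying the conclusions of Theorem 1. For every $1\le D\le N$ and every $D$-sparse $h$, the estimator (5) satisfies

$$\mathbb E_z\|\hat h-h\|^2\le\Big(1+C\frac N{N_o}\Big)\Big(\log\frac ND+2\Big)\frac D{\mathcal E}.$$

*Proof:* The $j$th LS error is $\mathcal{CN}(0,\sigma_j^2)$. Apply Lemma 1 to each coordinate, sum, and use (4). ∎

If $D$ is unknown, take $\tau_j=\sigma_j\sqrt{(1+a)\log N}$ instead. With probability at least $1-N^{-a}$ over the noise, every LS error is below its threshold. The squared error is then at most

$$4(1+a)(1+CN/N_o)\,D\log N/\mathcal E$$

for all $D$ and all $D$-sparse channels at once. This is the type of conclusion obtained in [1], without the hypothesis $N_o\gtrsim D^2\log N$.

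## IV. Learning Sparse Doubly-Selective Channels: The General Case

### A. Sensing Phase

We now allow $N>N_o$. The transmitted waveform is unchanged. The receiver adds $y_{t+N_o}$ to $y_t$ for $0\le t\le L-2$, keeps the first $N_o$ samples, and divides by $\sqrt{\mathcal E}$. This gives

$$y^\circ=\Phi h+z^\circ,\qquad\Phi_{t,(\ell,k)}=N_o^{-1/2}\,\mathrm e(kt/N_o)\,\epsilon_{(t-\ell)\bmod N_o}.$$

The noise entries are independent. Of these, $L-1$ have variance $2/\mathcal E$ and the rest have variance $1/\mathcal E$. Consequently each entry of $\Phi^\dagger z^\circ$ is $\mathcal{CN}(0,\sigma^2)$, where

$$\sigma^2=\frac{N_o+L-1}{N_o\mathcal E}.$$

For the first estimation step only, the receiver adds independent Gaussian noise to obtain $y'=\Phi h+z'$ with $z'\sim\mathcal{CN}(0,2I/\mathcal E)$.

### B. Estimation Phase

We use a convex penalty whose thresholding rule is smooth. Fix a smooth function $\varphi$ on $[0,\infty)$ with $\varphi(0)=0$. Require that $\varphi'$ is nonincreasing, equals $1$ exactly on $[0,1]$, and vanishes on $[2,\infty)$. Define $\psi$ by

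$$\psi(0)=0,\qquad\psi'(t-\varphi(t))=\varphi(t)\quad(t\ge1).$$

Then $\psi$ is convex and $1\le\psi'\le2$.

Given $a\ge1$, set $\lambda^2=32(a+1)\log N/\mathcal E$ and compute

$$\check h\in\arg\min_{v\in\mathbb C^N}\ \tfrac12\|y'-\Phi v\|^2+\lambda^2\sum_j\psi(|v_j|/\lambda), \tag{6}$$

$$\tilde h=\check h+\Phi^\dagger(y^\circ-\Phi\check h). \tag{7}$$

Finally, soft-threshold $\tilde h$ at $\tau=\sigma\sqrt{\log(N/D)}$ and keep the $D$ entries of largest modulus. Call the result $\hat h$.

**Theorem 2:** For every $a\ge1$ there is a constant $C_a$ with the following property. Let $N\ge2$, $1\le D\le N$, and $N_o\ge C_aD\log N$. For each fixed $D$-sparse $h$, there is an event $\mathcal G$, depending on the code and the noises, such that $\Pr(\mathcal G)\ge1-6N^{-a}$ and

$$\mathbb E\big[1_{\mathcal G}\|\hat h-h\|^2\big]\le\Big(1+\frac L{N_o}\Big)\Big(1+C_a\sqrt{\frac{D\log N}{N_o}}\Big)\Big(\sqrt{\log\frac{eN}D}+2\Big)^2\frac D{\mathcal E}. \tag{8}$$

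The proof is in Appendix B. No assumption is made on the locations, phases or sizes of the nonzero coefficients.

Together, the two theorems cover $N_o\ge C\min\{N,D\log N\}$. The following example, proved in Appendix C, shows that a sufficiently small constant would not do.

*Proposition 2:* There is a sequence of pairs $(N_o,D)$ with $N_o\to\infty$ for which the following holds when $M=N_o$ and $2\le L\le N_o$. One has $N_o\ge\frac16D\log N$, yet a fixed set of $D$ columns of $X$ is linearly dependent with probability $1-o(1)$. For every estimator and every finite $B$, some $D$-sparse channel has $\|\hat h-h\|>B$ with probability $1-o(1)$. In the case $L=2$, one also has $N_o=N/2$.

## V. Discussion

Suppose $D/N\to0$. Corollary 1 gives the bound $(1+o(1))D\log(N/D)/\mathcal E$ when $N/N_o\to0$. Theorem 2 gives the same bound when $D\log N/N_o\to0$ and $L/N_o\to0$. Proposition 1 matches both, even after an event of vanishing probability is discarded. In these regimes the random binary code is asymptotically as accurate, in the minimax sense, as any waveform of equal energy.

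The results have several limits. The constants are not optimized, and Theorem 1 does not reach the full underspread range $N<N_o$. The event in Theorem 2 depends on the channel, so that theorem does not replace the uniform guarantee of [4] for overspread channels. Proposition 2 uses the full Doppler range and does not show that our length requirement is necessary for every pair $(L,K)$. We have not considered the multicarrier scheme of [1].

## Appendix

Throughout the Appendix, $n=N_o$.

### A. Proof of Theorem 1

The code may have little energy in some regions of the time-frequency plane. We show that such regions are rare, and that $H$ can be controlled inside them from its values nearby. We use four standard results.

- **(T1)** [17] If $P$ has degree at most $d$, $V\subset\mathbb R^m$ is a convex body, and $E\subset V$ has positive measure, then $\sup_V|P|\le(4m|V|/|E|)^d\sup_E|P|$. Complex coefficients are allowed, by rotating and taking real parts.
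- **(T2)** [18] For $a_1,\dots,a_d\in\mathbb C$, the set of real $s$ with $|\sum_i(s-a_i)^{-1}|>b$ has measure at most $Cd/b$.
- **(T3)** [19] For positive semidefinite $B$, $\Pr(|\epsilon^TB\epsilon-\operatorname{tr}B|\ge\frac12\operatorname{tr}B)\le2\exp(-c\operatorname{tr}B/\|B\|)$.
- **(T4)** [20, Th. 17] Let $Z=\sup_B\epsilon^TB\epsilon$, over a bounded family of real symmetric matrices with zero diagonal. Then

$$\Pr(Z\ge\mathbb EZ+t)\le\exp\Big(-\frac{ct^2}{\mathbb E\sup_B\|B\epsilon\|^2+t\sup_B\|B\|}\Big).$$

Put $\theta=\sqrt{N/n}$. We may assume that $\theta$ is small. We may also assume that $N$ is large, since otherwise the probability bound is vacuous. Distances in $\mathbb R^2$ are measured in the maximum norm.

**Step 1: Most points have controlled derivatives.**

*Lemma 2:* For every $B\ge1$ there is $A_0\ge1$ with the following property. Suppose $F$ is entire on $\mathbb C^2$, $F(0)=1$, and $|\partial^\alpha F(0)|\le B^{|\alpha|}$ for all $\alpha$. For every $r\ge1$, at least three quarters of the points $\omega\in[-r,r]^2$, by area, satisfy

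$$|F(\omega)|\ge e^{-A_0r},\qquad|\partial^\alpha F(\omega)|\le A_0^{|\alpha|}\sqrt{|\alpha|!}\,|F(\omega)|\quad\text{for all }\alpha. \tag{9}$$

*Proof:* Constants in this proof may depend on $B$. Choose an integer $d\le Cr$ with $2^d\ge2e^{260Br}$. Let $P$ be the Taylor polynomial of $F$ of degree $d$. On the square,

$$|\partial^\alpha(F-P)|\le B^{|\alpha|}\sum_{\substack{i\ge0\\ i>d-|\alpha|}}\frac{(2Br)^i}{i!}\le B^{|\alpha|}130^{|\alpha|-d}e^{260Br}\le\tfrac12(130B)^{|\alpha|}65^{-d}. \tag{10}$$

By (T1), $|P|>65^{-d}$ outside a set of relative area at most $1/8$.

Fix $t\in[0,1]$. Let $\zeta_i$ be the zeros of $\zeta\mapsto P(\omega+\zeta(1,t))$. Call $(\omega,t)$ exceptional if $P(\omega)=0$, or $|\sum_i\zeta_i^{-1}|>b$, or $\sum_i|\zeta_i|^{-2}>b^2$.

Consider a line of direction $(1,t)$ on which $P$ is not identically zero, parametrized by its first coordinate. By (T2), the second condition holds on a set of measure at most $Cd/b$. The third holds on a set of measure at most $4d/b$. To see this, remove the intervals of radius $1/b$ around the real parts of the zeros, and apply Markov's inequality on the remainder, where the sum has integral at most $2db$.

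The exceptional points therefore have relative area at most $Cd/(rb)$. This is at most $1/16$ for a suitable constant $b$. By Fubini's theorem, outside a further set of relative area $1/8$, each $\omega$ is nonexceptional for at least half of the $t\in[0,1]$.

For a nonexceptional pair, the inequality $|1+u|\le\exp(\operatorname{Re}u+|u|^2/2)$ gives

$$|P(\omega+\zeta(1,t))|\le|P(\omega)|\exp(b|\zeta|+b^2|\zeta|^2/2).$$

For $m\ge1$, Cauchy's estimate on $|\zeta|=\sqrt m/b$ yields

$$\Big|\sum_{|\alpha|=m}\frac{\partial^\alpha P(\omega)}{\alpha!}t^{\alpha_2}\Big|\le C^mm^{-m/2}|P(\omega)|.$$

By (T1), this extends to all $t\in[0,1]$ with a larger $C$. The coefficients of a polynomial of degree $m$ are at most $C^m$ times its maximum on $[0,1]$. Hence $|\partial^\alpha P(\omega)|\le C^m\sqrt{m!}\,|P(\omega)|$. Combining this with (10) and $|P(\omega)|>65^{-d}$ proves (9). ∎

Assume $h\ne0$. Given $\omega$, let $\omega_0$ maximize $|H(\omega')|(1+|\omega-\omega'|)^{-2}$ over $\omega'\in\mathbb R^2$. Then

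$$|H(\omega)|\le\frac{|H(\omega_0)|}{(1+|\omega-\omega_0|)^2},\qquad|H(\omega')|\le|H(\omega_0)|(1+|\omega'-\omega_0|)^2\ \text{ for all }\omega'. \tag{11}$$

The frequencies of $H$ lie in $[-1,1]^2$. On such functions, each first derivative is convolution with a fixed Schwartz function. This convolution preserves the second bound in (11) up to an absolute factor $B$. Iterating gives $|\partial^\alpha H(\omega_0)|\le B^{|\alpha|}|H(\omega_0)|$. Lemma 2 thus applies to $H(\omega_0+\cdot)/H(\omega_0)$, with an absolute $A_0$.

**Step 2: A local formula for the output.** Set $w=L/\theta=n\theta/M$, so that $1\le w\le n$. For $\omega\in\Omega$, put $t_\omega=n\omega_1/M$ and

$$Y(\omega)=\sqrt{n/w}\sum_t(Ah)_t\,e^{-(t-t_\omega)^2/w^2}\,\mathrm e(-t\omega_2/L).$$

Parseval's identity in $\omega_2$, followed by integration in $\omega_1$, gives

$$\|Y\|_2\le C\|Ah\|. \tag{12}$$

Let $g(\tau;v,u)=\exp(-(\tau+u)^2+2\pi iv(\tau+u))$. Substituting $t=s+\ell$ gives

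$$Y(\omega)=\sum_{\ell,k}h_{\ell,k}\,\mathrm e\Big(\frac{k\omega_1}M-\frac{\ell\omega_2}L\Big)\frac1{\sqrt w}\sum_s\epsilon_s\,\mathrm e\Big(-\frac{s\omega_2}L\Big)\,g\Big(\frac{s-t_\omega}w;\frac{\theta k}M,\frac{\theta\ell}L\Big).$$

For real $\tau$ and complex $u,v$, we have $|g|\le\exp(-\tau^2/2+C|u|^2+C|v|^2)$. Cauchy's estimate on polydiscs of radius $\sqrt{|\alpha|}$ therefore gives an absolute $C_1$ such that

$$g=\sum_\alpha\frac{C_1^{|\alpha|}}{\sqrt{|\alpha|!}}\,g_\alpha(\tau)\,v^{\alpha_1}u^{\alpha_2},\qquad g_0(\tau)=e^{-\tau^2},\quad|g_\alpha(\tau)|\le2^{-|\alpha|}e^{-\tau^2/2}.$$

Define

$$\xi_\alpha(\omega)=w^{-1/2}\sum_s\epsilon_s\,\mathrm e(-s\omega_2/L)\,g_\alpha\big((s-t_\omega)/w\big),\qquad\Xi^2=\sum_\alpha|\xi_\alpha|^2.$$

These functions depend only on the code, and

$$|Y-\xi_0H|\le\sum_{\alpha\ne0}\frac{(C_1\theta)^{|\alpha|}}{\sqrt{|\alpha|!}}\,|\xi_\alpha|\,|\partial^\alpha H|. \tag{13}$$

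At least $w/2$ integers in $[0,n-1]$ lie within distance $w$ of $t_\omega$. Hence there are absolute constants with

$$0<c_2\le\mathbb E|\xi_0(\omega)|^2\le\mathbb E\,\Xi(\omega)^2\le C_2.$$

**Step 3: Good cells.** Fix an absolute $\kappa\le1/(12A_0)$ with $1/\kappa$ an integer. Divide $\Omega$ into square cells of side $\kappa$. A cell is *good* if its average of $|\xi_0|^2$ is at least $c_2/2$ and its average of $\Xi^2$ is at most $2C_2$. Otherwise it is *bad*. Let $O(Q)$ be the root mean square of $Y$ on the cell $Q$. Extend these definitions periodically to $\mathbb R^2$.

Suppose $H$ satisfies the derivative bounds in (9) at a point $\omega_*$ of a good cell $Q$. By periodicity we may take $Q\subset\Omega$. For $\omega'\in Q$ and $m=|\alpha|$, Taylor's formula and $(m+i)!\le2^{m+i}m!\,i!$ give

$$|\partial^\alpha H(\omega')-\partial^\alpha H(\omega_*)|\le(2A_0)^m\sqrt{m!}\,|H(\omega_*)|\sum_{i\ge1}(4A_0\kappa)^i\le\tfrac12(2A_0)^m\sqrt{m!}\,|H(\omega_*)|.$$

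By (13), it follows that $|Y|\ge|H(\omega_*)|(\frac12|\xi_0|-C\theta\,\Xi)$ on $Q$. Taking root mean squares, for small $\theta$ we obtain

$$|H(\omega_*)|\le C\,O(Q). \tag{14}$$

Next we estimate the probability of bad cells. For any real vector $\epsilon$, Parseval's identity gives $N^{-1}\int_\Omega\Xi^2\le C\|\epsilon\|^2/n$. Let $E$ be a union of $b$ distinct cells of $\Omega$. Then $N^{-1}\int_E|\xi_0|^2$ and $N^{-1}\int_E\Xi^2$ are positive semidefinite forms in $\epsilon$, with norm at most $C/n$ and trace at least $cb/N$.

Among $b$ bad cells, at least half violate the same condition. Apply (T3) to the union of those cells and sum over the at most $2^{b+1}$ choices. For small $\theta$, this gives

$$\Pr(b\text{ prescribed distinct cells are all bad})\le e^{-cb/\theta^2}. \tag{15}$$

**Step 4: Bad regions are rare.** Let $r(\omega_0)$ be the least integer $r\ge1$ such that bad cells cover at most half of $\omega_0+[-r,r]^2$. Put

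$$A_1=A_0+2,\qquad B_1=6A_1+1,\qquad r_*=\lceil(\log N)/B_1\rceil.$$

The longer side of $\Omega$ has length at least $\sqrt N\ge2r_*$. For $r\le r_*$, a *run of order $r$* consists of $2r/\kappa$ consecutive cells parallel to that side, taken modulo the period. Call the run bad if at least a quarter of its cells are bad.

There are at most $N/\kappa^2$ runs of each order. Let $t_r=\lceil Ne^{-B_1r}\rceil$. By (15), the probability that $t_r$ disjoint bad runs of order $r$ exist is at most

$$(e\kappa^{-2}e^{B_1r})^{t_r}\,2^{2rt_r/\kappa}\,e^{-crt_r/\theta^2}\le e^{-c'rt_r/\theta^2}.$$

Either $r\ge(\log N)/(2B_1)$ or $t_r\ge\sqrt N$, so $rt_r\ge c\log N$. Summing over $r$, we obtain the following outside an event of probability $N^{-c/\theta^2}$: every disjoint family of bad runs of order $r\le r_*$ has fewer than $Ne^{-B_1r}$ members. In particular, there is no bad run of order $r_*$. We assume this from now on.

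Suppose $r(\omega_0)>r$, where $1\le r\le r_*$. By Fubini's theorem, the square of radius $r$ contains a segment of length $2r$, parallel to the longer side, that is more than half bad. This segment is covered by a run of order $r$ and one further cell. The run has at least $r/\kappa-1\ge r/(2\kappa)$ bad cells, so it is bad. It follows that $r(\omega_0)\le r_*$ everywhere.

Define

$$\rho(Q)=\max\{r(\omega_0):\operatorname{dist}(\omega_0,Q)\le r(\omega_0)\}.$$

If $\rho(Q)=r+1\ge2$, then $Q$ lies within distance $Cr$ of a bad run of order $r$. It is therefore within distance $Cr$ of a member of a fixed maximal disjoint family of such runs. These cells occupy a fraction at most $Cr^2e^{-B_1r}$ of $\Omega$. Regarding $\rho$ as a step function, we conclude that

$$\|e^{A_1\rho}\|_6\le C. \tag{16}$$

**Step 5: Proof of (3).** Given $\omega$, take $\omega_0$ as in (11) and put $r=r(\omega_0)$. Lemma 2 applies to three quarters of $\omega_0+[-r,r]^2$, and good cells cover at least half of it. Choose a point in both sets, and let $Q$ be its cell. By (9) and (14),

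$$|H(\omega_0)|\le Ce^{A_0r}O(Q).$$

Also $r\le\rho(Q)$ and $1+\operatorname{dist}(\omega,Q)\le(1+r)(1+|\omega-\omega_0|)$. Thus (11) gives

$$|H(\omega)|^{3/2}\le C\sum_{Q\subset\mathbb R^2}\frac{\big(e^{A_1\rho(Q)}O(Q)\big)^{3/2}}{(1+\operatorname{dist}(\omega,Q))^3}.$$

The kernel is integrable on $\mathbb R^2$. Integrating over one period and applying Hölder's inequality, (12) and (16), we obtain

$$\|H\|_{3/2}\le C\|e^{A_1\rho}O\|_{3/2}\le C\|e^{A_1\rho}\|_6\,\|O\|_2\le C\|Ah\|.$$

The event used here does not depend on $h$. This proves (3), and hence full column rank.

**Step 6: Proof of (4).** Let $G=A^\dagger A$ and $W=I-G$. Put

$$a_{p,q}=\frac1n\sum_s\epsilon_{s-p}\epsilon_s\,\mathrm e(-qs/n),\qquad\Gamma(\omega)=\sum_{0<|p|<L,\ |q|<M}a_{p,q}\,\mathrm e(q\omega_1/M-p\omega_2/L).$$

Direct calculation gives $G_{(\ell+p,k+q),(\ell,k)}=\mathrm e(-q\ell/n)\,a_{p,q}$. Entries of $W$ with $p=0$ vanish. Hence the transfer function of the $j$th column $w_j$ of $W$ is a translate of a rectangular Fourier partial sum of $\Gamma$, multiplied by a unimodular function. By M. Riesz's theorem in each variable, its $L^3$ norm is at most $C\|\Gamma\|_3$.

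We have $G^{-1}=I+W+WG^{-1}W$ and $W_{jj}=0$. Parseval's identity, Hölder's inequality and (3) now give

$$(G^{-1})_{jj}=1+\sup_{h\ne0}\frac{|w_j^\dagger h|^2}{\|Ah\|^2}\le1+C\|\Gamma\|_3^2. \tag{17}$$

It remains to show that $\|\Gamma\|_3\le C\theta$ with the required probability. For fixed $\omega$, the variable $\Gamma(\omega)$ is an off-diagonal quadratic form in $\epsilon$. Since $2M-1\le n$, discrete Parseval shows that its squared coefficients sum to at most $4N/n$. Moment comparison for quadratic Rademacher chaos gives $\mathbb E\|\Gamma\|_3\le C\theta$.

Write $a_{p,q}=n^{-1}\epsilon^TU_{p,q}\epsilon$, where $U_{p,q}$ is a truncated time-frequency shift of norm at most one. By duality,

$$\|\Gamma\|_3=\sup_{\|f\|_{3/2}\le1}\epsilon^TB_f\epsilon.$$

Here $B_f$ is the real symmetric part of $n^{-1}\sum\overline{f_{p,q}}\,U_{p,q}$, and the $f_{p,q}$ are the at most $4N$ relevant Fourier coefficients of $f$. By Hausdorff–Young, their $\ell_3$ norm is at most one. Their $\ell_1$ and $\ell_2$ norms are therefore at most $CN^{2/3}$ and $CN^{1/6}$. In particular, $\|B_f\|\le CN^{2/3}/n$.

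Let $A'$ be the analogue of $A$ with delays $|p|<L$ and Doppler shifts $|q|<M$. Its Gram matrix has unit diagonal, and each other entry has second moment at most $1/n$. Bounding the operator norm of this Gram matrix by its Frobenius norm gives $\mathbb E\|A'\|^4\le CN$. The vectors $n^{-1/2}U_{p,q}\epsilon$ are, up to phases, distinct columns of $A'$ restricted to the rows $0,\dots,n-1$. The same holds for the vectors $n^{-1/2}U_{p,q}^T\epsilon$. Consequently

$$\mathbb E\sup_f\|B_f\epsilon\|^2\le CN^{1/3}n^{-1}\,\mathbb E\|A'\|^2\le C\theta^2N^{-1/6}.$$

Applying (T4) with $t=\theta$ gives $\|\Gamma\|_3\le C\theta$ outside an event of probability $\exp(-cN^{1/6})$. Together with (17), this proves (4). ∎

### B. Proof of Theorem 2

Constants may now depend on $a$. Fix a set $S$ of exactly $D$ indices containing the support of $h$. Put

$$R=n/D,\qquad W=I-\Phi^\dagger\Phi.$$

We may assume that $R/\log N$ is large. Vectors on $S$ are extended by zero. In this subsection, $\|\cdot\|_{L^p}$ refers to expectation over the code. We use two further published results.

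- **(T5)** [21, Ch. 9] Suppose $b$ real random variables, each bounded by one in modulus, have a dependency graph. This means that disjoint subfamilies with no edge between them are independent. Then their joint cumulant has modulus at most $2^{b-1}$ times the number of spanning trees of the graph.
- **(T6)** [4, Th. 3.5(a)] Let $\mathcal B$ be a family of matrices with Frobenius radius $d_F$, operator radius $d_{op}$, and Talagrand functional $\gamma_2$ in the operator norm. For $p\ge1$,

$$\Big\|\sup_{B\in\mathcal B}\|B\epsilon\|\Big\|_{L^p}\le C(\gamma_2+d_F+\sqrt p\,d_{op}).$$

**Step 1: Moments of tree sums.** Take a rooted tree with $m$ edges. Label its root by a column index $j$, and label every other vertex $v$ by some $j_v\in S$. Give each nonroot vertex a deterministic weight $b_v(j_v)$ of modulus at most one. Give each edge from a parent $u$ to a child $v$ the factor $W_{j_uj_v}$ or its conjugate, the choice being fixed for that edge. The *tree sum* $T_j$ is the sum, over all labelings, of the product of these weights and factors.

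*Lemma 3:* If $1\le m\le R$, then $|\mathbb ET_j|\le(C\sqrt{m/R})^m$. If $p$ is even and $pm\le R$, then

$$\|T_j\|_{L^p}\le(C\sqrt{pm/R})^m.$$

*Proof:* An entry of $W$ vanishes when its two delays agree. Every other edge factor has the form

$$\eta_f\,n^{-1}\sum_{t\in\mathbb Z_n}\mathrm e(k_ft/n)\,\epsilon_t\epsilon_{t+d_f},\qquad|\eta_f|=1,\quad d_f\ne0.$$

Here indices are taken modulo $n$, and $d_f,k_f$ are, up to fixed signs, the differences of the two labels. Each such factor has mean zero.

Consider the joint cumulant of $b\ge2$ edge factors. Expand it over the times $t_f$, and join two factors when their pairs $\{t_f,t_f+d_f\}$ intersect. This is a dependency graph. Each of the $b^{b-2}$ possible spanning trees occurs for at most $n4^{b-1}$ choices of times. By (T5), the cumulant has modulus at most $C^bb!\,n^{1-b}$.

Shifting all times by one shows that the cumulant vanishes unless $\sum_fk_f=0$ modulo $n$. Changing the sign of one $\epsilon_t$ shows that a term vanishes unless the multigraph with edges $\{t_f,t_f+d_f\}$ has only even degrees. Such a multigraph is a union of cycles. A nonzero cumulant therefore also requires $\sum_f\pm d_f=0$ modulo $n$ for some signs.

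Now expand $\mathbb ET_j$ over partitions of the edges into blocks, none a singleton. Assign labels outward from the root. When the last edge of a block of size $b$ is reached, the two constraints leave at most $2^b$ choices for its child. Every other child has at most $D$ choices. For partitions $\pi$ into $l$ blocks,

$$\sum_\pi\prod_{B\in\pi}|B|!\le\frac{m!}{l!}\binom{m-1}{l-1}\le2^mm^{m-l}.$$

Hence $|\mathbb ET_j|\le C^m\sum_{l\le m/2}(m/R)^{m-l}$, which proves the first claim. Gluing $p$ copies at the root, half of them conjugated, represents $|T_j|^p$ as a tree sum with $pm$ edges. This proves the second. ∎

**Step 2: A weak isometry.** Let $r=\max\{1,\lfloor D/R^6\rfloor\}$, so that $D/r\le2R^6$.

*Lemma 4:* With probability at least $1-N^{-a}$, we have $\|W_S\|\le1/2$, $\max_{|T|\le D}\|\Phi_T\|\le CR^3$, and

$$\|v\|\le2\|\Phi v\|+3\|v_{S^c}\|_1/\sqrt r\qquad\text{for all }v\in\mathbb C^N. \tag{18}$$

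*Proof:* Set $p=2\lceil(a+2)\log N\rceil$. Each diagonal entry of $W_S^p$ is a tree sum on a path, with an indicator as its last weight. Taking the trace and using Lemma 3 gives

$$\big\|\,\|W_S\|\,\big\|_{L^p}\le C\sqrt{p/R}.$$

Thus $\|W_S\|\le1/6$ outside an event of probability $e^{-p}$. If $D<R^6$, then $r=1$, and the remaining claims follow from the triangle inequality and the unit column norms.

Suppose $D\ge R^6$. Write $\Phi v=V_v\epsilon$, where $V_v=n^{-1/2}\sum_jv_jU_j$ and the $U_j$ are unitary circular time-frequency shifts. As $v$ ranges over the $r$-sparse unit vectors, [4, Sec. 5] gives

$$d_F=1,\qquad d_{op}\le\sqrt{r/n},\qquad\gamma_2\le C\sqrt{r/n}\log^2n\le CR^{-3/2}.$$

The last step uses $r/n\le R^{-7}$ and $\log n\le2R$. The tail bound [4, Th. 1.4] then gives $\max_{|T|\le r}\|W_T\|\le1/6$ outside an event of probability $2e^{-cR^7}$.

Let $Z=\sup_v\|(Wv)_S\|$, over the same vectors $v$. The vector $-(Wv)_S$ is the off-diagonal part of the chaos $\Phi_S^\dagger V_v\epsilon$. By decoupling [4, Th. 2.4],

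$$\|Z\|_{L^p}\le4\Big\|\sup_v\|\Phi_S'^\dagger V_v\epsilon\|\Big\|_{L^p},$$

where $\Phi'$ is built from an independent code $\epsilon'$. Condition on $\epsilon'$ and apply (T6). The terms $\gamma_2$ and $\sqrt p\,d_{op}$ contribute at most $CR^{-3/2}\|\Phi'_S\|$, and $\|\Phi'_S\|$ has $L^p$ norm at most $2$. The Frobenius radius satisfies

$$d_F^2\le\frac1n\sum_{j\in S}\sup_v\|V_v^\dagger U_j\epsilon'\|^2.$$

Each family $\{V_v^\dagger U_j\}$ has the same three parameters as $\{V_v\}$. A second use of (T6) gives $\|d_F\|_{L^p}\le CR^{-1/2}$. Therefore $Z\le1/6$ outside an event of probability $e^{-p}$.

The three failure probabilities sum to at most $N^{-a}$. On the remaining event, $\|W_{S\cup T}\|\le1/2$ whenever $|T|\le r$. Splitting a set of size $D$ into sets of size at most $r$ proves the bound on $\|\Phi_T\|$.

For (18), split $S^c$ into blocks $T_1,T_2,\dots$ of size $r$, in decreasing order of $|v_j|$. Then $\Sigma=\sum_{i\ge2}\|v_{T_i}\|\le\|v_{S^c}\|_1/\sqrt r$, and

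$$\|v\|\le\sqrt2\big(\|\Phi v\|+\sqrt{3/2}\,\Sigma\big)+\Sigma.\qquad∎$$

**Step 3: An approximate optimality condition.** Divide all signals and noises by $\lambda$, so that $\lambda=1$. Let $\chi(w)=\varphi(|w|)w/|w|$, with $\chi(0)=0$, applied entrywise. As a map on $\mathbb R^2$, it is smooth, bounded by $2$, and has bounded derivatives of every order. By the definition of $\psi$, the number $\chi(w)$ is a subgradient of $\psi(|\cdot|)$ at $w-\chi(w)$.

*Lemma 5:* Assume (18). Let $h^0$ be supported on $S$, and let $s\in\mathbb C^S$ be a subgradient at $h^0$ of the penalty restricted to $S$. Suppose that $\nu\in\mathbb C^n$ and $\beta\ge0$ satisfy

$$\|y'-\Phi h^0-\nu\|\le2\beta,\qquad\|\Phi_S^\dagger\nu-s\|\le\min\{\beta,\sqrt r/12\},\qquad\|\Phi_{S^c}^\dagger\nu\|_\infty\le\tfrac12.$$

Then $v=\check h-h^0$ obeys $\|\Phi v\|\le8\beta$ and $\|v\|\le16\beta+96\beta^2/\sqrt r$.

*Proof:* Compare the objective (6) at $\check h$ and at $h^0$. Convexity and $\psi(t)\ge t$ give

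$$\tfrac12\|\Phi v\|^2+\tfrac12\|v_{S^c}\|_1\le2\beta\|\Phi v\|+\|\Phi_S^\dagger\nu-s\|\,\|v\|.$$

By (18), the right side is at most $4\beta\|\Phi v\|+\frac14\|v_{S^c}\|_1$. Hence $\|\Phi v\|\le8\beta$ and $\|v_{S^c}\|_1\le32\beta^2$. Apply (18) once more. ∎

**Step 4: A crude bound.** Choose a polar decomposition $\Phi_S=U(I-W_S)^{1/2}$, where $U$ has orthonormal columns and depends only on the code. Put $\gamma=U^\dagger z'$. Since $z'$ is white Gaussian noise, $\gamma$ is independent of the code. By the choice of $\lambda$, outside an event of probability $3N^{-a}$,

$$\max\big\{\|\gamma\|_\infty,\ \|\Phi^\dagger z'\|_\infty,\ \|\Phi^\dagger(I-UU^\dagger)z'\|_\infty\big\}\le\tfrac14. \tag{19}$$

Choose an integer $k_1\le C\log R$ with $2^{1-k_1}\sqrt D\le\sqrt r/12$, and put

$$\bar w=\sum_{i=0}^{k_1-1}W_S^i\,\chi(h_S).$$

Each entry of $W\bar w$ is a sum, over $1\le i\le k_1$, of twice a tree sum with $i$ edges. Let $p_i$ be the least even integer with $ip_i\ge(a+1)\log N+i$. Then $ip_i/R$ is as small as we wish, uniformly in $i\le k_1$. By Lemma 3, the $i$th term has $L^{p_i}$ norm at most $2^{-i-2}e^{-i}$. It therefore exceeds $2^{-i-2}$ in modulus with probability at most $N^{-a-1}e^{-i}$. Outside an event of probability $N^{-a}$,

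$$\|W\bar w\|_\infty\le\tfrac14. \tag{20}$$

Assume (19), (20) and the conclusions of Lemma 4. Apply Lemma 5 with

$$h^0=h-\chi(h),\qquad s=\chi(h_S),\qquad\nu=(I-UU^\dagger)z'+\Phi\bar w.$$

Here $\Phi_S^\dagger\nu-s=-W_S^{k_1}s$, and $y'-\Phi h^0-\nu=\Phi(s-\bar w)+U\gamma$. Thus $\beta=C\sqrt D$ is admissible, and

$$\|\check h-h\|+\|\Phi(\check h-h)\|\le CR^3\sqrt D. \tag{21}$$

**Step 5: An expansion of the estimator.** Condition on a value of $\gamma$ with $\|\gamma\|_\infty\le1/4$. This does not change the distribution of the code. Set $k=20$ and $F(q)=q-\chi(h_S+q)$. Define vectors on $S$ recursively by $q_0=\gamma$ and

$$u_i=\frac1{i!}\frac{d^i}{dt^i}F\Big(\sum_{l\le i}t^lq_l\Big)\Big|_{t=0},\qquad q_{i+1}=\binom{1/2}{i+1}(-W_S)^{i+1}\gamma+W_Su_i,$$

for $0\le i<k$, where $t$ is real. Put

$$q=\sum_{i\le k}q_i,\qquad u=F(q),\qquad\bar u=\sum_{i<k}u_i.$$

If $P_k$ is the degree-$k$ Taylor polynomial of $\sqrt{1-t}$, then

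$$q=P_k(W_S)\gamma+W_S\bar u. \tag{22}$$

Multiplying tree sums entrywise glues their roots. Applying $W$ adds an edge above the root, and a bounded coefficient at the old root becomes a vertex weight. By induction and the chain rule, each entry of $q_i$ and of $u_i$ is a combination of boundedly many tree sums with $i$ edges, with bounded deterministic coefficients. These bounds do not depend on $h$. Lemma 3 gives

$$\|(W\bar u)_j\|_{L^p}\le C\sqrt{p/R}\qquad\text{for all }j\text{ and all even }p\le R/k. \tag{23}$$

Taking $p=2\lceil(a+1)\log N\rceil$, we find that outside an event of conditional probability $N^{-a}$,

$$\|W\bar u\|_\infty\le\tfrac14. \tag{24}$$

Apply Taylor's theorem on $[0,1]$ to $t\mapsto F(\sum_{i\le k}t^iq_i)$. It bounds $|(u-\bar u)_j|$ by a constant times a sum of boundedly many products $\prod_l|(q_{i_l})_j|$, with $i_l\ge1$ and $k\le\sum_li_l\le k^2$. By Hölder's inequality and Lemma 3, each product has $L^2$ norm at most $CR^{-k/2}$. Consequently

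$$\beta:=\|u-\bar u\|+2\|W_S^{k+1}\gamma\|\qquad\text{satisfies}\qquad\mathbb E[\beta^2\mid\gamma]\le CDR^{-k}. \tag{25}$$

Let $\mathcal G$ be the event on which (19), (20), (24) and the conclusions of Lemma 4 hold. Then $\Pr(\mathcal G)\ge1-6N^{-a}$. We claim that on $\mathcal G$, the remainder $d=\check h-h-\bar u$ satisfies

$$\|d\|+\|\Phi d\|\le CR^6\beta. \tag{26}$$

First suppose $\beta\le\sqrt r/12$. Take $h^0=h+u$, $s=q-u=\chi(h_S+q)$, and $\nu=z'-\Phi\bar u$. By (22),

$$\Phi_S^\dagger\nu-s=u-\bar u+\big((I-W_S)^{1/2}-P_k(W_S)\big)\gamma.$$

This has norm at most $\beta$, because $\|W_S\|\le1/2$. Also $y'-\Phi h^0-\nu=\Phi(\bar u-u)$ has norm at most $2\beta$. The condition on $S^c$ follows from (19) and (24). Lemma 5 now gives $\|d\|+\|\Phi d\|\le C\beta$.

Now suppose $\beta>\sqrt r/12$, so that $\sqrt D\le CR^3\beta$. By (22),

$$\|\bar u\|\le\beta+\|q\|+2\sqrt D\le\beta+C\sqrt D+\tfrac12\|\bar u\|.$$

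Together with (21), this proves (26) in the second case as well.

**Step 6: The final estimate.** Let $\|v\|_{(D)}$ be the Euclidean norm of the $D$ largest entries of $v$. Take $p=2\lceil\log(eN/D)\rceil$. Hölder's inequality, Jensen's inequality and (23) give

$$\mathbb E\big[\|W\bar u\|_{(D)}^2\mid\gamma\big]\le D\,(N/D)^{2/p}\,Cp/R\le CD\log(eN/D)/R.$$

On $\mathcal G$, Lemma 4 and (26) give

$$\|Wd\|_{(D)}\le\|d\|+CR^3\|\Phi d\|\le CR^9\beta.$$

Put $b=W(\check h-h)=W\bar u+Wd$. Use (25) with $k=20$, average over $\gamma$, and restore the scale $\lambda$. We obtain

$$\mathbb E\big[1_{\mathcal G}\|b\|_{(D)}^2\big]\le C\,\frac{\log N}R\,\sigma^2D\log\frac{eN}D. \tag{27}$$

By (7), $\tilde h=h+\zeta+b$, where $\zeta=\Phi^\dagger z^\circ$ has $\mathcal{CN}(0,\sigma^2)$ entries. Let $v=\operatorname{soft}_\tau(\tilde h)$, and let $T$ be the set of $D$ retained indices. Since $|T|=|S|$, we have $\|v_{S\setminus T}\|\le\|v_{T\setminus S}\|$. Soft thresholding is 1-Lipschitz in each entry, so

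$$\|\hat h-h\|\le\|v_S-h\|+2\|v_{T\setminus S}\|\le\|\operatorname{soft}_\tau(h+\zeta)_S-h\|+2\|\operatorname{soft}_\tau(\zeta)_{S^c}\|+3\|b\|_{(D)}.$$

By Lemma 1, the first two norms on the right have second moments at most $\sigma^2D\log(eN/D)$ and $\sigma^2D$. Minkowski's inequality and (27) prove (8). ∎

### C. Proofs of Propositions 1 and 2

*Proof of Proposition 1:* Choose $D$ disjoint blocks of $J=\lfloor N/D\rfloor$ indices. Fix a small $\eta>0$ and define $\mu>0$ by $s:=\mu^2\mathcal E=(1-\eta)\log J$. Draw $h$ by placing the value $\mu$ at an independent uniform position in each block.

Consider one block, and condition on $X$ and on the other blocks. Let $P_j$ be the law of the data when position $j$ is chosen, and let $P_0$ be the law when the block is zero. Under $P_j$, the variable $\log(dP_j/dP_0)$ is normal with mean $s$ and variance $2s$.

Let $E_j$ be the event that this block of $\hat h$ is at distance less than $(1-\eta)\mu$ from $\mu e_j$, where $e_j$ is the $j$th coordinate vector. On $E_j$ we have $|\hat h_j|>\eta\mu$, and at most $\eta^{-2}$ other entries of the block are that large. Hence at most $1+\eta^{-2}$ of the events $E_j$ occur together. Split according to whether the likelihood ratio exceeds $J^{1-\eta/2}$, and use Chebyshev's inequality. This gives

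$$\frac1J\sum_jP_j(E_j)\le(1+\eta^{-2})J^{-\eta/2}+\frac8{\eta^2\log J}.$$

The right side tends to zero as $J\to\infty$. By Markov's inequality, with probability tending to one at least $(1-\eta)D$ blocks have squared error at least $(1-\eta)^2\mu^2$. The total squared error is then at least $(1-\eta)^4D\log J/\mathcal E$. Choose $\eta$ small and then $J$ large. Some $h$ in the support of the prior has the asserted property. ∎

*Proof of Proposition 2:* Let $q$ tend to infinity through odd integers. Let $m$ be the largest odd integer not exceeding $\frac12\log_2q$. Put $n=qm$ and $D=2q$. Since $N\le n^2$,

$$\frac n{D\log N}\ge\frac{1-o(1)}{8\log2}>\frac16$$

for large $q$.

Let $S$ consist of the pairs $(\ell,k)$ with $\ell\in\{0,1\}$ and $m\mid k$. The corresponding Doppler factors are all the characters of $\mathbb Z_q$. For each $b\in\{1,\dots,q-1\}$, there is therefore a nonzero channel supported on $S$ whose output is

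$$1_{\{t\equiv b\ (\mathrm{mod}\ q)\}}\,(x_t-x_{t-1}).$$

This output vanishes if $\epsilon_t\epsilon_{t-1}=1$ at the $m$ times $t\in[1,n-1]$ congruent to $b$. These products are independent uniform signs. Thus $X_S$ has a nonzero kernel with probability at least

$$1-(1-2^{-m})^{q-1}\ge1-\exp\big(-(q-1)/\sqrt q\big).$$

Finally, draw $h_S$ from $\mathcal{CN}(0,vI)$. Given a code for which the kernel is nonzero, the component of $h_S$ along a unit kernel vector is $\mathcal{CN}(0,v)$ and is independent of the data. Any estimator locates this component to within $B$ with probability at most $B^2/v$. Taking $v$ large and averaging over the prior proves the claim. ∎
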